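# A Complete Decomposition of Jump-Diffusions with Singular Marginals, and the Size of the Skew-Symmetric Field

Claude

*Autonomous unpublished manuscript*

## Abstract

We decompose stochastic differential equations with prescribed marginals into a scalar field, the noise, and a skew-symmetric matrix field, allowing jumps, merely integrable coefficients and singular marginals. The skew-symmetric field can always be taken to be a locally integrable function. In dimension $d$, the best constant bounding its noise-induced part lies between $\sqrt{d-1}$ and $2\sqrt{d-1}$.

## 1 Introduction

Stochastic differential equations (SDEs) are often designed backwards from the distributions they should produce. A sampler must preserve its target [19], and a generative model must follow a given path from noise to data [17, 27]. The dynamics may jump [20, 23], and the distributions may be supported on surfaces or finite data sets.

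The one-time marginals say much less than the law of the trajectories, so many SDEs solve the same design problem. Duffield [12] described them by the drift formula

$$b=(\phi I+D+Q)\nabla\log p+\nabla\cdot(\phi I+D+Q),\qquad \partial_tp=-\Delta(\phi p),\tag{1}$$

where $D$ is the diffusion matrix and $Q$ is skew-symmetric. That theorem concerns continuous paths and positive, twice differentiable, decaying densities $p$. Its proof of completeness also takes $b$ and $D$ to be bounded, and it gives no estimate for $Q$.

In this paper we remove these restrictions. The drift is determined by three ingredients:

- a scalar function $\Phi$ that depends only on the marginals,
- the noise, consisting of a diffusion matrix $D$ and a jump kernel $\nu$,
- a skew-symmetric matrix function $S$.

For a positive density, $\Phi=\phi p$ and $S=Qp$. Theorem 1 gives the decomposition and shows that $S$ is a function even when the marginals have no density. Theorem 2 determines the size of $S$ within a factor of two in every dimension.

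## 2 A Complete Decomposition of Jump-Diffusions

We consider the SDE on $\mathbb R^d\times[0,T]$ with Borel coefficients $(b,D,\nu)$, where $D\ge0$, and generator

$$\mathcal L_tf=b\cdot\nabla f+D:\nabla^2f+\int\big[f(x+z)-f(x)-1_{|z|\le1}\,z\cdot\nabla f(x)\big]\,\nu(x,t,dz).\tag{2}$$

It *has marginals* $\mu_t$ if some càdlàg process with these one-time laws makes $f(x_t)-\int_0^t\mathcal L_sf(x_s)\,ds$ a martingale for all $f\in C_c^\infty$. Taking expectations gives the Fokker–Planck equation

$$\int f\,d\mu_t-\int f\,d\mu_0=\int_0^t\!\!\int\mathcal L_sf\,d\mu_s\,ds.\tag{3}$$

Spreading each jump along its segment defines the *jump current*. This is the distribution acting on test vector fields $g$ by

$$\langle J_t,g\rangle=\iint\!\int_0^1\big[g(x+sz)-1_{|z|\le1}\,g(x)\big]\cdot z\;ds\,\nu(x,t,dz)\,\mu_t(dx).\tag{4}$$

Appendix B lists three assumptions. (A1) says that the marginals move with locally finite flux, (A2) that the coefficients are locally integrable against them, and (A3) is a growth condition.

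> **Theorem 1.** Let $d\ge2$ and assume (A1) and (A2). The Poisson equation
> $$\partial_t\mu_t=-\Delta\Phi\tag{5}$$
> has a solution $\Phi\in L^1_{\rm loc}$. Fix any such solution. Then (3) holds if and only if
> $$b\mu_t+J_t=\nabla\Phi+\nabla\cdot[D\mu_t+S]\quad\text{for a.e. }t,\tag{6}$$
> for some skew-symmetric matrix function $S\in L^1_{\rm loc}$.
>
> In particular, every SDE with marginals $\mu_t$ has the form (6). Under (A3), an SDE has marginals $\mu_t$ if and only if it has the form (6).

*Proof: (6) $\Rightarrow$ marginals.* Test (6) against $\nabla f$. The term $S:\nabla^2f$ vanishes, and $\langle J_t,\nabla f\rangle$ is the $\mu_t$-integral of the jump term in (2). Hence $\int\mathcal L_tf\,d\mu_t=-\langle\Phi,\Delta f\rangle$. Integrating in time and using (5) gives (3). Under (A3), the superposition principles quoted in Appendix B supply the process. ∎

*Proof: marginals $\Rightarrow$ (6).* This direction and the existence of $\Phi$ are proved in Appendix C. We correct each test field by a gradient, using an obstacle problem built from Hermite polynomials, and then obtain $S$ by duality. ∎

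Suppose that $\nu=0$ and $\mu_t=p\,dx$ with $p>0$ almost everywhere. Then (6) reads $bp=\nabla\cdot[(\phi I+D+Q)p]$, which is (1) whenever the product rule applies.

Some growth condition is needed for the converse, even in the setting of [12]. Take a standard Gaussian $p$, no noise, $\Phi=0$ and $S=x_2(e_1e_2^\top-e_2e_1^\top)$. Then $b=e_1/p$, and the solution explodes before time $T$ with positive probability.

The field $S$ has two jobs. It describes the circulation of a deterministic flow, and it compensates for roughness in the noise. To separate them, let $V_t$ be the flux in (A1), and measure noise and transport by

$$\mathcal N=\int_0^T\!\!\int\Big(\operatorname{tr}D+\tfrac12\!\int_{|z|\le1}\!|z|^2\,d\nu\Big)d\mu_t\,dt,\qquad 
\mathcal T=\int_0^T\!\Big[\|V_t\|+\!\int\Big(|b|+\!\int_{|z|>1}\!|z|\,d\nu\Big)d\mu_t\Big]dt .$$

Here $\|\cdot\|$ is total mass, computed with the nuclear norm for matrices. Call $\gamma$ *admissible* if there is $K=K(d,\gamma)$ with the following property. Whenever (A1), (A2) and (3) hold with $\mathcal N,\mathcal T<\infty$, one can choose $S=S_0+S_1$ in (6), with both terms skew-symmetric and locally integrable, so that

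$$\int_0^T\|\nabla\Phi+\nabla\cdot S_0\|\,dt\le K\mathcal T,\qquad\int_0^T\|S_1\|\,dt\le\gamma\,\mathcal N.\tag{7}$$

Thus $\nabla\Phi+\nabla\cdot S_0$ is a noiseless current for the same marginals, and $S_1$ is the part due to the noise.

> **Theorem 2.** Let $d\ge2$, and let $\gamma_d$ be the infimum of the admissible constants. Then
> $$\sqrt{d-1}\le c_d\le\gamma_d\le h_d\le2\sqrt{d-1}.$$
> Here $h_d$ is the largest zero of the probabilists' Hermite polynomial of degree $d$, while $c_1=0$ and $c_{j+1}=\frac12\big(c_j+\sqrt{c_j^2+4}\big)$. In particular $\gamma_2=1$. Moreover $c_d\sim\sqrt{2d}$, and the lower bound already holds for smooth autonomous diffusions with standard Gaussian marginals.

*Proof.* Both bounds are proved in Appendix D. ∎

## 3 Related Work

The closest result is [12], which extends the stationary recipe of Ma, Chen and Fox [19]. Barp et al. [3] treat smooth positive targets on manifolds and remove the integrability hypothesis of [19]. Da Costa and Pavliotis [10] split the drift for locally Lipschitz coefficients when $\nabla\cdot(Dp)$ is a function, and construct $Q$ for smooth data. In periodic homogenization, a skew-symmetric corrector of this kind appears in Avellaneda and Lin [2]. For jumps, [20] splits a rate kernel into symmetric and antisymmetric parts, and [23] constructs Lévy-driven samplers. The device behind (4) goes back to Irving and Kirkwood [16].

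The constructions of $Q$ above are linear in the probability current. The Helmholtz construction applies a singular integral to $Dp$, which works if $Dp\in L\log L$. Such estimates generally fail in $L^1$ [24]. Appendix E shows that the Helmholtz field can fail to be locally integrable even for Gaussian marginals. For driftless stationary diffusions in the plane, the problem reduces to the regularity of monotone maps [1].

Our proof draws on several existing ideas.

- The use of determinant integrals to exploit positivity was suggested by the work of Serre [26] and Chiose [6].
- Elliptic operators defined by hyperbolic polynomials are developed in [14, 15]. Using the largest root of a convolved characteristic polynomial is inspired by [21], and real-rootedness comes from de Bruijn [5].
- We use Perron's method [8] and Minty's change of variables [22].
- The passage from measures to functions follows the theory of flat chains [13].
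- The lower bound uses laminates, as in [7].

## 4 Some Corollaries

Assumption (A2) is in force throughout. The statements concern equation (3), and they hold for processes under (A3).

### 4.1 Autonomous SDEs and Stationary Distributions

Take $V=0$ and $\Phi=0$, and average (6) over time. An arbitrary probability measure $\mu$ is stationary for autonomous coefficients if and only if

$$b\mu+J=\nabla\cdot[D\mu+S]$$

for a skew-symmetric $S\in L^1_{\rm loc}(\mathbb R^d)$.

One cannot always write $S=Q\mu$. For unit-speed rotation of the uniform measure on the unit circle, $S_{12}$ must equal $(2\pi)^{-1}1_{|x|<1}$ plus a constant.

### 4.2 SDE Matching

Suppose that (A1) holds and that $(b,D,\nu)$ satisfies (3). Subtracting two copies of (6) shows that $(b',D',\nu')$ satisfies (3) for the same marginals exactly when

$$(b'-b)\mu_t+J'_t-J_t=\nabla\cdot[(D'-D)\mu_t+S]$$

for a skew-symmetric $S\in L^1_{\rm loc}$.

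### 4.3 Time Reversal and Denoising

Reversing the marginals replaces $\Phi(x,t)$ by $-\Phi(x,T-t)$.

For example, let $p_t$ be an arbitrary data distribution convolved with $N(0,\sigma_t^2I)$. Suppose that $\sigma$ is absolutely continuous and positive on $(0,T]$, with $\sigma_0=0$ allowed. The flux $V_t=-\sigma_t\dot\sigma_t\nabla p_t$ has mass at most $\sqrt d\,|\dot\sigma_t|$, so (A1) holds. The denoising dynamics, with or without jumps, are therefore exactly those satisfying

$$b\,p_{T-t}+J_t=\nabla\cdot\big[(\sigma_{T-t}\dot\sigma_{T-t}I+D+Q)\,p_{T-t}\big]$$

with $Q$ skew-symmetric and $Qp_{T-t}\in L^1_{\rm loc}$.

### 4.4 Marginals Without Time Regularity

Let $d\ge1$, and replace (A1) by weak continuity of $t\mapsto\mu_t$. Then (3) holds if and only if

$$\mu_t=\nabla\cdot\Lambda,\qquad b\mu_t+J_t=-\partial_t\Lambda+\nabla\cdot[D\mu_t+S]\tag{8}$$

on $\mathbb R^d\times(0,T)$, for a vector field $\Lambda\in L^1_{\rm loc}$ and a skew-symmetric $S\in L^1_{\rm loc}$. Unlike $\Phi$, the field $\Lambda$ may depend on the SDE. The proof is in Appendix C.5.

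## 5 Discussion

The description of SDEs by a skew-symmetric field survives the loss of smoothness, of densities and of path continuity. What makes this possible is positivity of the noise. It gives an $L^1$ bound of order $\sqrt d$, and it allows $S$ to be a function even when $D\mu_t$ is singular.

We do not determine $\gamma_d$ exactly for $d\ge3$. In dimension three our bounds are $(1+\sqrt5)/2$ and $\sqrt3$, and in high dimension they differ by a factor of about $\sqrt2$. The constant $K$ comes from a compactness argument and $S$ from duality, so an effective construction also remains open.

## Appendix A: Notation

- We write $(\nabla g)_{ij}=\partial_jg_i$, $(\nabla\cdot A)_i=\sum_j\partial_jA_{ij}$ and $A:N=\sum A_{ij}N_{ij}$. Thus $\langle\nabla\cdot A,g\rangle=-\langle A,\nabla g\rangle$.
- For a matrix, $|N|$ is the operator norm and $|N|_2$ the Frobenius norm. Its symmetric and skew-symmetric parts are $\operatorname{sym}N$ and $\operatorname{skew}N$.
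- For a vector field, $\beta(g)=\sup_x|\operatorname{skew}\nabla g(x)|$.
- The symbol $\|\cdot\|$ denotes total mass or the $L^1$ norm. For matrices it uses the sum of the singular values, so $\|A\|=\operatorname{tr}A(\mathbb R^d)$ when $A\ge0$.
- A Borel family of measures $G_t$ is *locally finite* if $\int_0^T\|1_UG_t\|\,dt<\infty$ for every ball $U$. Likewise, $L^1_{\rm loc}$ means Lebesgue integrable on every $U\times[0,T]$.
- The function $\eta_r\ge0$ is a radial mollifier supported in the ball of radius $r$.
- We put $k(x)=x/(d\omega_d|x|^d)$, where $\omega_d$ is the volume of the unit ball. It is a gradient, and $\nabla\cdot k=\delta_0$.

## Appendix B: Assumptions

**(A1)** The probability measures $\mu_t$ are weakly continuous in $t$, and $\partial_t\mu_t=-\nabla\cdot V_t$ for a locally finite family of vector measures $V_t$.

This holds if $\mu_t=p\,dx$ with $\partial_tp\in L^1_{\rm loc}$, since we can take $V=-e_1\int_0^{x_1}\partial_tp$. It also holds whenever an ODE with locally $\mu_t\,dt$-integrable velocity has these marginals. It is therefore necessary if the noiseless case is to occur at all.

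**(A2)** For every ball $U$,

$$\int_0^T\!\!\int\Big[1_U(|b|+\operatorname{tr}D)+\int(1\wedge|z|^2)\,1_{[x,x+z]\cap U\ne\emptyset}\,\nu(x,t,dz)\Big]d\mu_t\,dt<\infty .$$

Without jumps, this is the usual condition that gives (3) a meaning.

**(A3)** Either $\nu=0$ and

$$\int_0^T\!\!\int\frac{|D|+|b\cdot x|}{(1+|x|)^2}\,d\mu_t\,dt<\infty,$$

or

$$\sup_{x,t}\Big[\frac{|D|+\int_{|z|\le1}|z|^2d\nu}{1+|x|^2}+\frac{|b|}{1+|x|}+\int_{|z|\ge1}\log\Big(1+\frac{|z|}{1+|x|}\Big)d\nu\Big]<\infty .$$

Under (A2) and (A3), every weakly continuous probability solution of (3) is the family of marginals of a solution to the martingale problem. The first case is [4, Theorem 1.1] and the second is [25, Theorem 1.5].

## Appendix C: Proof of Theorem 1

It remains to construct $\Phi$ and to show that (3) implies (6).

### C.1 A Hermite substitute for the least eigenvalue

Let $Z$ be a standard normal variable. For a real polynomial $q$, put

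$$q^\tau(z)=\mathbb E\,q(z+i\sqrt\tau Z)=e^{-\tau\partial_z^2/2}q(z).$$

This is a real polynomial with the same leading term. We use two classical results.

*De Bruijn [5].* If the zeros of $q$ lie in $|\operatorname{Im}z|\le\delta$, then those of $q(z+ih)+q(z-ih)$ lie in $|\operatorname{Im}z|\le\sqrt{\max(\delta^2-h^2,0)}$. Applying this $n$ times with $h=\sqrt{\tau/n}$ and letting $n\to\infty$ shows that $q^\tau$ has only real zeros when $\tau\ge\delta^2$.

*Gårding [14].* Let $q$ be a real homogeneous polynomial with $q(e)\neq0$. If $z\mapsto q(x+ze)$ has only real zeros for every real $x$, then its largest zero is a sublinear function of $x$.

Below, $X$ and $Y$ are symmetric matrices, $B$ is skew-symmetric with $|B|\le1$, and $N=X+B$. The eigenvalues of $N$ have imaginary parts in $[-1,1]$. Hence

$$P_N(z)=\mathbb E\det\big(N+(z+iZ)I\big)$$

has only real zeros. Let $\zeta(N)$ be the largest. Then $\zeta(N+tI)=\zeta(N)-t$. Since $P_0$ is the Hermite polynomial, $\zeta(0)=h_d$.

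To handle large $N$, define for any real matrix $R$

$$W_R(z)=\mathbb E\det\big(I+(z-1+iZ)R\big).$$

This polynomial is never identically zero, because $\det(I+(z-1)R)$ equals $1$ at $z=1$. If $X\ge0$, then

$$P_N=\det(I+N)\,W_R,\qquad R=(I+N)^{-1},\qquad|R|\le1.\tag{9}$$

**Lemma 1.** There is $K_0=K_0(d)$ such that the following hold.

(a) The function $\zeta(X+B)$ is convex in $X$, and $\zeta(N+Y)\le\zeta(N)-\lambda_{\min}(Y)$. Also $0\le\zeta(X+B)+\lambda_{\min}(X)\le K_0$.

(b) The function $\zeta(X+B)$ is uniformly continuous in $B$, uniformly in $X$.

(c) $\zeta(X)\le\zeta(X+B)+K_0|B|^2$.

(d) If $C$ and $R$ are symmetric, $\zeta(C)<0$ and $0\le R\le(I+C)^{-1}$, then $W_R(0)\ne0$.

*Proof.* (a) Fix $B$ and consider the homogeneous polynomial

$$q(X,s)=\mathbb E\det\big(X+s(B+iZI)\big).$$

For $s\ne0$ we have $q(X+zI,s)=s^dP_{X/s+B}(z/s)$, and for $s=0$ we get $\det(X+zI)$. Both have only real zeros, so Gårding's theorem applies in the direction $(I,0)$. The largest zero is $\zeta(X+B)$ at $(X,1)$ and $-\lambda_{\min}(Y)$ at $(Y,0)$. Sublinearity gives the first two claims. It also gives the upper bound, since $\zeta(B)$ is bounded for $|B|\le1$.

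For the lower bound, let $e$ be a unit vector and $t>0$. We have shown that $\zeta(N+t(I-ee^\top))\le\zeta(N)$. Therefore, as $t\to\infty$,

$$0\le t^{1-d}P_{N+t(I-ee^\top)}(\zeta(N))\longrightarrow\zeta(N)+e^\top Xe .$$

(b) Take sequences $X_n,B_n,B_n'$ with $|B_n-B_n'|\to0$. After adding multiples of $I$, we may assume $\lambda_{\min}(X_n)=0$. The matrices in (9) satisfy $|R_n-R_n'|\le|B_n-B_n'|$, so along a subsequence they have a common limit $R$. The polynomials $W_{R_n}$ and $W_{R_n'}$ have only real zeros, with the largest in $[0,K_0]$. By Hurwitz's theorem both largest zeros converge to the largest zero of $W_R$. This proves (b).

(c) We first show, by an argument from [9], that $W_R$ has simple zeros when $R$ is symmetric. The polynomial $q(z)=\det(I+(z-1)R)$ has only real zeros, so every $q^\tau$ does too. Suppose that $W_R=q^1$ has a zero $z_0$ of multiplicity $m\ge2$. As $s\to0$,

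$$s^{-m}q^{1-s^2}(z_0+sz)=s^{-m}\,\mathbb E\,W_R(z_0+sz+sZ)$$

converges to a nonzero multiple of $\mathbb E(z+Z)^m$. The squares of the zeros of this limit sum to $-m(m-1)$, so some zero is not real. This contradicts Hurwitz's theorem.

Now assume $\lambda_{\min}(X)=0$ and put $R=(I+X)^{-1}$. The set of pairs $(R,z)$ with $0\le R\le I$, $z\in[0,K_0]$ and $W_R(z)=0$ is compact, so $|W_R'(z)|$ has a positive lower bound there. By (9), the derivative at $\zeta(X)$ is positive. Hence there are $\alpha,s_0\in(0,1)$, depending only on $d$, such that

$$W_R(\zeta(X)-s)\le-\alpha s\qquad(0\le s\le s_0).$$

On the other hand,

$$\frac{P_{X+B}(z)}{\det(I+X)}=\mathbb E\det\big(I+R^{1/2}BR^{1/2}+(z-1+iZ)R\big)$$

is even in $B$, by transposition. It therefore differs from $W_R(z)$ by at most $K|B|^2$ on $[-1,K_0]$, where $K=K(d)$.

If $s=K|B|^2/\alpha\le s_0$, it follows that $P_{X+B}(\zeta(X)-s)\le0$, and so $\zeta(X+B)\ge\zeta(X)-s$. For larger $|B|$, the claim follows from (a) after enlarging $K_0$.

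(d) By (a), $C>0$. Put $R_n=(1-\frac1n)R+\frac1n(I+C)^{-1}$. Then $R_n^{-1}-I\ge C$, so by (a) and (9) all zeros of $W_{R_n}$ lie in $(-\infty,\zeta(C)]$. By Hurwitz's theorem the same holds for $W_R$. ∎

### C.2 Correcting a test field by a gradient

**Lemma 2.** Let $C$ be symmetric with $\zeta(C)<0$. There is $K_C$ with the following property. For every $g\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ with $\beta(g)\le1$, some compactly supported $f\in C^{1,1}$ satisfies

$$\zeta(C+\nabla g+\nabla^2f)\le0\ \text{ a.e.},\qquad\|\nabla f\|_\infty\le K_C\|g\|_\infty.\tag{10}$$

*Proof.* **Step 1: a regularized constraint.** Put $\sigma=-\zeta(C)/3$ and fix $\varepsilon\in(0,\sigma]$. Define

$$\zeta_\varepsilon(X+B)=\max_{B'\text{ skew},\ |B'|\le1}\big\{\zeta(X+B')-L|B-B'|_2^2\big\}.$$

By Lemma 1(a) and (b), we can choose $L$ so large that $\zeta\le\zeta_\varepsilon\le\zeta+\varepsilon$. Set $\mathcal G(x,X)=\zeta_\varepsilon(C+\nabla g(x)+X)$.

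Each function $\zeta(\cdot+B')$ is convex and $1$-Lipschitz, so it is a supremum of affine functions with bounded slopes. Thus $\mathcal G$ is a supremum of functions $a:X+\psi(x)$, where the first two derivatives of $\psi$ are uniformly bounded. Consequently there is $K_1$, depending on $C$, $g$ and $\varepsilon$, such that:

- $\mathcal G$ is nonincreasing and $1$-Lipschitz in $X$, and $K_1$-Lipschitz in $x$;
- $\mathcal G(x,X)+K_1|x|^2$ is jointly convex;
- $|\mathcal G(x,X)+\lambda_{\min}(X)|\le K_1$;
- $\mathcal G(x,0)\le-2\sigma$ outside the support of $g$.

**Step 2: the envelope.** Let $\mathcal F$ be the set of semiconvex functions $u\le0$ with $\mathcal G(x,\nabla^2u)\le0$ almost everywhere, where $\nabla^2u$ is the Alexandrov Hessian. The singular part of the distributional Hessian of a semiconvex function is nonnegative. Hence $u+K_1|x|^2/2$ is convex for every $u\in\mathcal F$.

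Let $u_0$ be the compactly supported radial function with

$$u_0'(r)=\min\{(K_1+\sigma)r,\ \sigma(r_0-r)^+\}.$$

Its Hessian is at least $-\sigma I$ almost everywhere. For large $r_0$ it equals $(K_1+\sigma)I$ on the support of $g$. So $\mathcal G(x,\nabla^2u_0)\le-\sigma$ and $u_0\in\mathcal F$.

Put $f=\sup\mathcal F$. This function is semiconvex, and it has compact support because $u_0\le f\le0$.

We claim that $f\in\mathcal F$. The set $\mathcal F$ is closed under maxima, because $\nabla^2\max(u,u')\ge\nabla^2u$ almost everywhere on $\{u\ge u'\}$. Hence $f$ is the locally uniform limit of an increasing sequence in $\mathcal F$. For $u\in\mathcal F$, Jensen's inequality gives

$$\mathcal G\big(x,\nabla^2(u*\eta_r)(x)\big)\le K_1r .$$

This bound passes to $f$, and letting $r\to0$ proves the claim.

**Step 3: regularity and the equation.** For small $y$, put $u=\frac12[f(\cdot+y)+f(\cdot-y)]$. Joint convexity gives $\mathcal G(x,\nabla^2u)\le K_1|y|^2$. Therefore $(1-\theta)u+\theta u_0\in\mathcal F$ for $\theta=K_1|y|^2/\sigma$, and so

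$$u-f\le\theta\|u_0\|_\infty .$$

This bounds the second differences of $f$ from above. As $f$ is also semiconvex, $f\in C^{1,1}$.

Suppose that $f$ is twice differentiable at $x_1$, with $f(x_1)<0$ and $\mathcal G(x_1,\nabla^2f(x_1))<-3\alpha<0$. Let $q$ be its second-order Taylor polynomial there, and put

$$\tilde q=q+\alpha\big(r^2/2-|x-x_1|^2\big).$$

For small $r$, we have $\tilde q<0$ and $\mathcal G(x,\nabla^2\tilde q)<0$ on $|x-x_1|\le2r$. Also $\tilde q<f$ on $r\le|x-x_1|\le2r$. Replacing $f$ by $\max(f,\tilde q)$ in this ball gives an element of $\mathcal F$ that exceeds $f$ at $x_1$, which is impossible.

Thus $N=C+\nabla g+\nabla^2f$ satisfies

$$\zeta(N)\le0\ \text{ a.e.},\qquad\zeta(N)\ge-\varepsilon\ \text{ a.e. on }\{f<0\}.\tag{11}$$

**Step 4: monotonicity.** By Lemma 1(a), $\operatorname{sym}N\ge0$. The Lipschitz map $\Psi(x)=(I+C)x+g(x)+\nabla f(x)$ therefore satisfies

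$$(\Psi(x')-\Psi(x))\cdot(x'-x)\ge|x'-x|^2 .$$

It is a bijection of $\mathbb R^d$ with a $1$-Lipschitz inverse.

Let $w(x)=\frac12x^\top(I+C)x+f(x)$, so that $\nabla w=\Psi-g$. Integration along a segment gives

$$w(x')\ge w(x)+\Psi(x)\cdot(x'-x)-\|g\|_\infty|x'-x|.\tag{12}$$

For a unit vector $e$ and $t>0$, it follows that

$$f(x+te)-f(x)\ge t\,e\cdot\nabla f(x)-2t\|g\|_\infty-\tfrac12t^2|I+C| .$$

The left side is at most $\|f\|_\infty$. Optimizing in $e$ and $t$ gives

$$\|\nabla f\|_\infty\le2\|g\|_\infty+\sqrt{2|I+C|\,\|f\|_\infty}.\tag{13}$$

**Step 5: the uniform bound.** Suppose that no constant $K_C$ works. Then there are fields $g_n$ whose envelopes $f_n$, constructed with $\varepsilon_n\to0$, satisfy $\|\nabla f_n\|_\infty>n\|g_n\|_\infty$. By (13), $\|g_n\|_\infty^2/\|f_n\|_\infty\to0$.

Let $x_n$ minimize $f_n$, and put $\lambda_n=\|f_n\|_\infty^{1/2}$. Replace $f_n$ by $\lambda_n^{-2}f_n(x_n+\lambda_nx)$ and $g_n$ by $\lambda_n^{-1}g_n(x_n+\lambda_nx)$. This preserves (11)–(13), and now

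$$\min f_n=f_n(0)=-1,\qquad\|g_n\|_\infty\to0.$$

By (13) the $f_n$ are uniformly Lipschitz, so they are negative on a fixed ball $U$ centred at $0$. The inverses $\Theta_n=\Psi_n^{-1}$ are $1$-Lipschitz, and $\Psi_n(0)=g_n(0)\to0$. For large $n$, they therefore map a fixed ball $U'$ centred at $0$ into $U$. Pass to a subsequence along which $f_n\to f$ and $\Theta_n\to\Theta$ locally uniformly.

Each $\Psi_n$ is bi-Lipschitz, so $\nabla\Theta_n=(I+N_n)^{-1}\circ\Theta_n$ almost everywhere. By (9) and (11), for almost every $y\in U'$ the polynomial $W_{\nabla\Theta_n(y)}$ has a zero in $[-\varepsilon_n,0]$. Its coefficients are bounded, so $W_{\nabla\Theta_n}(0)\to0$ in $L^\infty(U')$.

Now $W_R(0)$ is a constant plus a linear combination of minors of $R$. Minors of gradients converge weakly-* along uniformly convergent, uniformly Lipschitz sequences [11, Chapter 8]. Hence

$$W_{\nabla\Theta(y)}(0)=0\quad\text{for a.e. }y\in U'.$$

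Define $w$ from the limit $f$, and pass to the limit in (12) at $x=\Theta_n(y)$. This shows that $\Theta(y)$ maximizes $x\mapsto y\cdot x-w(x)$. Thus $\Theta$ is a continuous selection of subgradients of the convex conjugate $w^*$, and $\Theta=\nabla w^*$.

Since $f\ge f(0)$, the $C^{1,1}$ function $w^*(y)-\frac12y^\top(I+C)^{-1}y$ is maximal at $0$. By Jensen's lemma [8, Lemma A.3], for every $\delta>0$ its Hessian is at most $\delta I$ on a subset of $U'$ of positive measure. Letting $\delta\to0$, we find a symmetric $R$ with $0\le R\le(I+C)^{-1}$ and $W_R(0)=0$. This contradicts Lemma 1(d). ∎

### C.3 An integrable skew-symmetric field

For a matrix measure $A$, put

$$\kappa(A)=\sup\{|\langle A,\nabla^2f\rangle|:f\in C_c^\infty,\ \|\nabla f\|_\infty\le1\}.$$

**Lemma 3.** Let $\gamma>h_d$, and let $A\ge0$ be a finite matrix measure, possibly singular, with $\kappa(A)<\infty$. There is a skew-symmetric function $S\in L^1(\mathbb R^d)$ with

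$$\|S\|\le\gamma\|A\|,\qquad\|\nabla\cdot(A+S)\|\le K(d,\gamma)\,\kappa(A).\tag{14}$$

*Proof.* We may assume $A\ne0$. Write $A=a\rho$ with $\rho=\operatorname{tr}A$. For matrices $a\ge0$, define

$$H(a)=\inf\{a:X\ \mid\ X\text{ symmetric},\ \zeta(X)\le0\}.$$

Every such $X$ is positive semidefinite. So $H$ is nonnegative, nondecreasing, homogeneous, upper semicontinuous and invariant under orthogonal conjugation.

It is also lower semicontinuous. Indeed, for $a'$ near $a$, the ordered eigenvalues of $a'$ are at least $1-\delta$ times those of $a$, which gives $H(a')\ge(1-\delta)H(a)$.

**Step 1: the dual estimate.** Let $\zeta(C)<0$ and $\beta(g)\le s\le1$, and take $f$ from Lemma 2. By Lemma 1(a) and (c), the field $C+\operatorname{sym}\nabla g+\nabla^2f$ takes its values in the closed convex set

$$\{X\ge0:\ \zeta(X)\le K_0s^2\}.$$

Its mollifications lie in this set everywhere. Each $X$ in the set satisfies $a:X\ge0$ and $a:X\ge H(a)-K_0s^2\operatorname{tr}a$. Integrate against $\rho$, remove the mollification, and repeat with $-g$. This gives

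$$|\langle A,\nabla g\rangle|\le C:A(\mathbb R^d)-\Big(\int H(a)\,d\rho-K_0s^2\|A\|\Big)^++K_C\,\kappa(A)\|g\|_\infty.\tag{15}$$

We use such bounds through the Hahn–Banach and Riesz theorems, applied to the pairs $(\operatorname{skew}\nabla g,g)$. If

$$|\langle A,\nabla g\rangle|\le\alpha\beta(g)+\alpha'\|g\|_\infty\quad\text{for all }g,$$

then there is a skew-symmetric measure $\Sigma$ with $\|\Sigma\|\le\alpha$ and $\|\nabla\cdot(A+\Sigma)\|\le\alpha'$.

Take $s=1$ and $C=\gamma'I$ with $h_d<\gamma'<\gamma$, and drop the middle term of (15). By homogeneity in $g$, we obtain a measure $\Sigma_0$ satisfying (14) with $\gamma'$ in place of $\gamma$. We must replace it by a function.

**Step 2: arbitrarily small skew-symmetric parts.** Fix $s\in(0,1]$. Approximate $a$ in $L^1(\rho)$ by a continuous function of compact support. Choose a finite smooth partition of unity $(\chi_i)$, with bounded gradients, such that the approximation is nearly constant on each support.

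Let $a_i$ be the mean of $a$ under $\chi_i\rho$, omitting null pieces. Then $\sum_i\int\chi_i|a-a_i|\,d\rho$ can be made arbitrarily small. Since $H$ is uniformly continuous on positive semidefinite matrices of trace one, we can arrange that

$$\sum_iH\Big(\int\chi_i\,dA\Big)\le\int H(a)\,d\rho+s^2 .$$

By the definition of $H$, there are then symmetric $C_i$ with $\zeta(C_i)<0$ and

$$\sum_iC_i:\int\chi_i\,dA\le\int H(a)\,d\rho+2s^2 .$$

Each $\kappa(\chi_iA)$ is finite, because $\nabla\cdot(\chi_i(A+\Sigma_0))$ is a finite measure. Apply (15) to $\chi_iA$ with $C_i$, and sum over $i$. The integrals of $H$ cancel, leaving

$$|\langle A,\nabla g\rangle|\le(2+K_0\|A\|)s^2+K'\|g\|_\infty\qquad\text{when }\beta(g)\le s,$$

where $K'$ depends on $A$ and $s$. By homogeneity, the duality in Step 1 applies with $\alpha=(2+K_0\|A\|)s$, which tends to zero with $s$.

So for any $\delta>0$ and $j\ge1$, there is a skew-symmetric measure $\Sigma_j$ with $\|\Sigma_j\|\le2^{-j}\delta$ such that $\nabla\cdot(A+\Sigma_j)$ is a finite measure.

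**Step 3: smoothing.** Suppose that $\Sigma$ is a finite skew-symmetric measure and that $G=\nabla\cdot\Sigma$ is a finite measure. Then $\nabla\cdot G=0$. By Newton's theorem, $k^r=k-k*\eta_r$ is supported in the ball of radius $r$ and satisfies $|k^r|\le|k|$. Hence $\|k^r\|\le r$. The function

$$\Sigma'_{il}=\Sigma_{il}*\eta_r+G_i*k^r_l-G_l*k^r_i$$

is integrable and skew-symmetric. It satisfies $\nabla\cdot\Sigma'=G$ and $\|\Sigma'\|\le\|\Sigma\|+2r\|G\|$.

Apply this to each term of $\Sigma_0=\sum_{j\ge0}(\Sigma_j-\Sigma_{j+1})$, increasing its mass by at most $2^{-j}\delta$. The resulting series converges in $L^1$ to a function $S$ with $\nabla\cdot S=\nabla\cdot\Sigma_0$ and $\|S\|\le\|\Sigma_0\|+4\delta$. For small $\delta$, this gives (14). ∎

**Dependence on time.** Let $A_t\geq0$ be a Borel family with $\|A_t\|$ and $\kappa(A_t)$ integrable in $t$. The pairs $(t,S)$ satisfying (14) form a Borel subset of $[0,T]\times L^1$, since the masses and $\kappa$ are suprema over countably many test functions.

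By the Jankov–von Neumann theorem [18, Theorem 18.1], a Borel subset of a product of Polish spaces has a universally measurable selection over its projection. We may therefore take $S\in L^1(\mathbb R^d\times[0,T])$.

### C.4 Removing conditions at infinity

**Lemma 4.** Let $d\ge2$, and let $G_t$ be a locally finite family of vector measures. Then $\Delta\Phi=\nabla\cdot G$ has a solution in $L^1_{\rm loc}$. For every such solution there is a skew-symmetric $S\in L^1_{\rm loc}$ with $G=\nabla\Phi+\nabla\cdot S$.

*Proof.* For $|y|<1$, put $k_y(x)=k(x-y)$. For $2^j\le|y|<2^{j+1}$ with $j\ge0$, let $k_y$ be $k(\cdot-y)$ minus its Taylor polynomial of degree $m_j$ at $0$.

The function $k(\cdot-y)$ is harmonic in $|x|<2^j$. Its expansion in homogeneous polynomials thus converges on $|x|\le2^{j-1}$, uniformly in $x$ and $y$. Choose $m_j$ so that on this smaller ball

$$|k_y|\le2^{-j}\Big(1+\int_0^T\|1_{|y|<2^{j+1}}G_t\|\,dt\Big)^{-1}.$$

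The subtracted polynomials are divergence-free gradients. So $k_y$ is a gradient with divergence $\delta_y$. The integrals

$$\Phi^0=\int k_y\cdot G_t(dy),\qquad S^0=\int\big[G_t(dy)\,k_y^\top-k_y\,G_t(dy)^\top\big]$$

converge absolutely in $L^1_{\rm loc}$, and differentiation gives $\nabla\cdot S^0=G-\nabla\Phi^0$. In particular, $\Delta\Phi^0=\nabla\cdot G$.

For any other solution $\Phi$, the difference $\Phi^0-\Phi$ is harmonic for almost every $t$. Put $v=\nabla(\Phi^0-\Phi)$ and

$$S^1(x)=\int_0^1s^{d-2}\big[v(sx)x^\top-x\,v(sx)^\top\big]ds .$$

Since $\nabla\cdot v=0$, we have $\nabla\cdot S^1=\int_0^1\partial_s[s^{d-1}v(sx)]\,ds=v$. Interior estimates for harmonic functions give $S^1\in L^1_{\rm loc}$. Take $S=S^0+S^1$. ∎

**Lemma 5.** Let $d\ge2$. Let $A_t\ge0$ and $F_t$ be locally finite families with $\nabla\cdot\nabla\cdot A_t=\nabla\cdot F_t$ for almost every $t$. Then $F=\nabla\cdot(A+S)$ for a skew-symmetric $S\in L^1_{\rm loc}$. If $A$ and $F$ do not depend on $t$, neither need $S$.

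*Proof.* Let $(\chi_j)$ be a locally finite smooth partition of unity with compact supports. Testing the equation with $\chi_jf$ gives

$$\langle\chi_jA_t,\nabla^2f\rangle=-\langle\chi_jF_t+2A_t\nabla\chi_j,\nabla f\rangle-\langle F_t\cdot\nabla\chi_j+A_t:\nabla^2\chi_j,f\rangle .$$

This holds for all smooth $f$, so we may subtract a constant to make $f$ vanish at a point of $\operatorname{supp}\chi_j$. It follows that $\kappa(\chi_jA_t)$ is at most a constant depending on $j$ times the mass of $A_t$ and $F_t$ on that support. This bound is integrable in $t$.

Lemma 3 and the selection above give integrable skew-symmetric fields $S_j$ for which $\|\nabla\cdot(\chi_jA_t+S_j)\|$ is integrable in $t$. Choose $\tilde\chi_j\in C_c^\infty$, equal to $1$ on $\operatorname{supp}\chi_j$, with locally finite supports. Put $S'=\sum_j\tilde\chi_jS_j$. Then

$$A+S'=\sum_j\tilde\chi_j(\chi_jA+S_j).$$

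By the product rule, $G=F-\nabla\cdot(A+S')$ is a locally finite family of measures. It is divergence-free, so Lemma 4 with $\Phi=0$ gives $G=\nabla\cdot S''$. Take $S=S'+S''$. For time-independent data, average over $t$. ∎

### C.5 Conclusion

Define a matrix measure $M_t\ge0$ and a vector measure $Y_t$ by

$$M_t=\iint_{|z|\le1}\int_0^1(1-s)\,zz^\top\delta_{x+sz}\,ds\,d\nu\,d\mu_t,\qquad Y_t=\iint_{|z|>1}\int_0^1z\,\delta_{x+sz}\,ds\,d\nu\,d\mu_t .$$

Both families are locally finite by (A2). For $Y_t$, note that the part of a segment inside a ball is no longer than the diameter. Taylor's formula in (4) gives $J_t=Y_t-\nabla\cdot M_t$. Put

$$A_t=D\mu_t+M_t,\qquad F_t=b\mu_t+Y_t-V_t.\tag{16}$$

Comparing (3) with (A1) on a countable dense set of test functions gives $\nabla\cdot\nabla\cdot A_t=\nabla\cdot F_t$ for almost every $t$. Lemma 5 then yields

$$b\mu_t+J_t=V_t+\nabla\cdot[D\mu_t+S'].$$

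Lemma 4 with $G=V$ shows that (5) is solvable, and that $V=\nabla\Phi+\nabla\cdot S''$ for every solution $\Phi$. This proves (6) with $S=S'+S''$. ∎

*Proof of (8).* Assume (3). Extend $\mu_t$ as a constant on each side of $[0,T]$, with zero coefficients there. On $\mathbb R^{d+1}$, consider

$$\tilde A=\begin{pmatrix}A_t&0\\0&0\end{pmatrix}dt,\qquad\tilde F=\begin{pmatrix}b\mu_t+Y_t\\\mu_t\end{pmatrix}dt .$$

Equation (3) says that $\nabla\cdot\nabla\cdot\tilde A=\nabla\cdot\tilde F$ in the variables $(x,t)$. The time-independent case of Lemma 5, in dimension $d+1$, gives

$$\tilde F=\nabla\cdot(\tilde A+\tilde S),\qquad\tilde S=\begin{pmatrix}S&-\Lambda\\\Lambda^\top&0\end{pmatrix}.$$

The rows of this identity are (8). Conversely, taking a divergence in (8) gives the distributional form of (3), and weak continuity gives the integrated form. ∎

## Appendix D: Proof of Theorem 2

### D.1 The upper bound

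Let $\gamma>h_d$. The measures in (16) satisfy

$$\int_0^T\|A_t\|\,dt=\mathcal N,\qquad\int_0^T\kappa(A_t)\,dt\le\int_0^T\|F_t\|\,dt\le\mathcal T .$$

Apply Lemma 3 to $A_t$, measurably in $t$, and call the result $S_1$. With $S$ from Theorem 1, put $S_0=S-S_1$. Then

$$\nabla\Phi+\nabla\cdot S_0=b\mu_t+Y_t-\nabla\cdot(A_t+S_1),$$

so (14) gives (7). Hence $\gamma_d\le h_d$.

The Hermite zeros are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{d-1}$. Thus $h_d\le2\sqrt{d-1}$ and $h_2=1$.

### D.2 The lower bound

**Step 1: a finite tree of matrix pairs.** A *split* writes a pair $(A,N)$, with $A$ symmetric, as $\vartheta(A_1,N_1)+(1-\vartheta)(A_2,N_2)$, where

$$\xi^\top(A_1-A_2)\xi=0,\qquad N_1-N_2=y\,\xi^\top$$

for a unit vector $\xi$ and a vector $y$. It increases the mean of $A:N$ by $\vartheta(1-\vartheta)(A_1-A_2):(N_1-N_2)$.

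Fix $\ell_1,\dots,\ell_d>0$ and $\theta\in(0,1)$. Say that a pair has *level $j$* if $N$ is symmetric and

$$A=m\Big(vv^\top+\sum_{i>j}\ell_i^2e_ie_i^\top\Big),\qquad v\in\operatorname{span}(e_1,\dots,e_j),\quad|v|^2=\sum_{i\le j}\ell_i^2 .$$

Start at level $1$ with $A_0=\operatorname{diag}(\ell_i^2)$, $N=0$ and $m=1$. At level $j<d$, write $e=e_{j+1}$ and $\ell=\ell_{j+1}$, and make two splits.

The first has direction $\xi=e$, equal weights, and outcomes

$$A'=A\pm m\ell(ve^\top+ev^\top),\qquad N'=N\pm2ve^\top/|v| .$$

It increases the mean of $A:N$ by $2m\ell|v|$. It replaces $vv^\top+\ell^2ee^\top$ by $v'v'^\top$, where $v'=v\pm\ell e$. The matrix $B=\operatorname{skew}N'$ is a quarter turn in the plane of $v$ and $e$, and vanishes on its orthogonal complement.

For the second split, let $\xi$ be a unit vector in that plane orthogonal to $v'$. Then $A'\xi=0$ and $\operatorname{skew}(2B\xi\xi^\top)=B$. With weights $\theta$ and $1-\theta$, split $(A',N')$ into

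$$\big(A'/\theta,\ N'-2B\xi\xi^\top\big)\qquad\text{and}\qquad\Big(0,\ N'+\frac{2\theta}{1-\theta}B\xi\xi^\top\Big).$$

This leaves the mean of $A:N$ unchanged. The first outcome has level $j+1$, with $m$ replaced by $m/\theta$. The second is a leaf.

Throughout the tree, $A\ge0$ and $|\operatorname{skew}N|\le(1-\theta)^{-1}$. At each level, the values of $m$ weighted by their probabilities sum to $1$. The mean of $A:N$ over the leaves is therefore

$$\Gamma=2\sum_{j=1}^{d-1}\ell_{j+1}\sqrt{\ell_1^2+\dots+\ell_j^2}.$$

Suppose that the maximum of $\Gamma/\sum_i\ell_i^2$ in dimension $j$ is $c_j$. In dimension $j+1$ it is then the largest eigenvalue of $\begin{pmatrix}c_j&1\\1&0\end{pmatrix}$, which is $c_{j+1}$ and has a positive eigenvector. By induction we can choose the $\ell_i$ so that $\Gamma=c_d\operatorname{tr}A_0$.

**Step 2: smooth fields.** We construct a divergence-free matrix field $E$ and a vector field $g$ such that $(\operatorname{sym}E,\nabla g)$ follows the tree on the unit cube. Start with $E=A_0$ and $g=0$.

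Consider a split, and an open set on which the fields equal the parent pair. Put

$$X=A_1-A_2,\qquad\Xi=X-X\xi\xi^\top+\xi\xi^\top X .$$

Then $\operatorname{sym}\Xi=X$ and $\Xi\xi=0$.

Let $\psi$ be smooth and periodic with $\psi'\in[-\vartheta,1-\vartheta]$. Choose it so that $\psi'$ equals $1-\vartheta$ and $-\vartheta$ on intervals filling nearly the fractions $\vartheta$ and $1-\vartheta$ of a period. Let $\chi'$ be a smooth cutoff with values in $[0,1]$, compactly supported in the open set and equal to $1$ on an open subset of nearly full measure. Put $u=n^{-1}\chi'\,\psi(n\,x\cdot\xi)$.

Add $uy$ to $g$, and add the divergence-free field

$$(\xi\cdot\nabla u)\,\Xi-(\Xi\nabla u)\,\xi^\top$$

to $E$. We have $\nabla u=\chi'\psi'\xi+O(1/n)$, with no error where $\chi'=1$. So the new fields stay within $O(1/n)$ of the segment joining the two outcomes. They equal those outcomes on open sets of nearly the required proportions.

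Iterate over the finite tree. Given $\varepsilon>0$, we obtain smooth fields with $E-A_0$ and $g$ compactly supported in the cube, $\int(E-A_0)=0$, and

$$\operatorname{sym}E\ge-\varepsilon I,\qquad\|g\|_\infty\le\varepsilon,\qquad\beta(g)\le\frac1{1-\theta}+\varepsilon,\qquad\int\operatorname{sym}E:\nabla g\ge\Gamma-\varepsilon .$$

**Step 3: the diffusion.** Let $p$ be the standard Gaussian density, and let $\chi\in C_c^\infty$ be nonnegative and equal to $1$ on the cube. Take $T=1$, $\nu=0$, $V=0$ and $\Phi=0$. Define

$$Dp=\chi(\operatorname{sym}E+\varepsilon I),\qquad bp=\nabla\cdot[\chi(E+\varepsilon I)]=(A_0+\varepsilon I)\nabla\chi .$$

These coefficients are smooth, compactly supported and of the form (6). The SDE therefore has marginals $p$.

Suppose that $\gamma$ is admissible. Test (6) against $g$, on whose support $b=0$, and use (7). Since $\int\nabla\cdot g=0$, we get

$$\Gamma-\varepsilon\le\langle Dp,\nabla g\rangle\le\gamma\,\mathcal N\beta(g)+K\mathcal T\|g\|_\infty .$$

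As $\varepsilon\to0$, the quantity $\mathcal T$ stays bounded and $\mathcal N\to\operatorname{tr}A_0\int\chi$. Hence $c_d\le\gamma(1-\theta)^{-1}\int\chi$. Letting $\theta\to0$ and $\int\chi\to1$ gives $\gamma\ge c_d$.

Finally, $c_2=1$, the sequence is increasing, and $c_{j+1}^2=c_j^2+2-c_{j+1}^{-2}$. This gives $c_d^2\ge d-1$ and $c_d^2/d\to2$. ∎

## Appendix E: Failure of the Helmholtz Construction

Let $d\ge3$, and let $p$ be the standard Gaussian density. Put $s(x_1)=\sum_{j\ge1}j^{-1}\cos(2^jx_1)$, which is locally square integrable. Choose an integrable $h(x_3)\ge0$, supported in $[-1,0]$, with

$$\int_{-2^{-j}}^0h=\frac1{\log(j+1)}\qquad(j\geq1).$$

The matrix field $E=h\,(e_1e_1^\top+2s\,e_1e_2^\top+s^2e_2e_2^\top)$ is divergence-free, and $\operatorname{sym}E=h\,(e_1+se_2)(e_1+se_2)^\top\ge0$. Let $\chi\in C_c^\infty$ be nonnegative and equal to $1$ on $U=(-10,10)^d$. Set

$$Dp=\chi\operatorname{sym}E,\qquad bp=E\nabla\chi .$$

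By Theorem 1, this SDE has marginals $p$.

On $U$, its probability current is $G=bp-\nabla\cdot(Dp)=-\partial_1(hs)e_2$. The Helmholtz construction chooses $S$ with $\Delta S_{il}=\partial_lG_i-\partial_iG_l$. In particular, $\Delta S_{23}=-\partial_1\partial_3(hs)$ on $U$. One distributional solution is

$$w=\sum_{j\ge1}\frac{\sin(2^jx_1)}j\,w_j(x_3),\qquad w_j=2^{j-1}\,h*\big(\operatorname{sgn}(\cdot)\,e^{-2^j|\cdot|}\big).$$

The series converges in distributions because $\|w_j\|\le\|h\|$, and it converges locally uniformly for $x_3>0$.

For $2^{-j}<x_3<2^{1-j}$, we have $w_j(x_3)\ge e^{-3}2^{j-1}/\log(j+1)$. Taking a Fourier coefficient gives $\int_0^{2\pi}|w|\,dx_1\ge\pi w_j(x_3)/j$. Therefore

$$\int_0^1\!\!\int_0^{2\pi}|w|\,dx_1\,dx_3\ge\frac{\pi}{2e^3}\sum_{j\ge1}\frac1{j\log(j+1)}=\infty .$$

Every other solution differs from $w$ by a harmonic function on $U$. So the Helmholtz field is not locally integrable, although (6) holds with the integrable field $S=\chi\operatorname{skew}E$.
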